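# A Note on the Minimax Cost of Ranking in the Cox Model with Many Small Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies the Cox model with a bounded scalar covariate and many strata of fixed size $m$. Each stratum has its own baseline hazard and is followed until its $d$th failure, $2\le d\le m$. For unrestricted baselines, we prove that the stratified partial likelihood estimator is locally asymptotically minimax and that the one-sided stratified log-rank test is asymptotically maximin. Our main result shows how irregular the least favourable baselines must be. If each baseline varies over time by a factor of at most $R$, the maximin efficiency for testing no effect, relative to the log-rank test, exceeds one by the exact order $(\log\cdots\log R)^{-4}$, with $d-1$ logarithms. One explicit permutation test attains this order for every $R$.

*AMS Subject Classification:* Primary 62C20, 62N03. Secondary 62G10, 62G20.

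*Key Words and Phrases:* Stratified Cox model, log-rank test, least favourable prior, iterated logarithm.

## 1 Introduction

Proportional hazards data are usually analysed by keeping the order of the failures and discarding their times. Cox (1972) argued that the gaps between failures say nothing about the regression parameter when the baseline hazard is arbitrary. Kalbfleisch and Prentice (1973) reached the same likelihood by invariance. In one large sample, asymptotic efficiency supports the argument; see Efron (1977) and Begun et al. (1983).

That theory does not cover twins, litters or small centres, where each of many strata has its own baseline. For this model see Holt and Prentice (1974), Ridder and Tunalı (1999), and the report of Zhou [17], whose third lemma was used to study it. Efficiency bounds are known when the baselines have a parametric shape (Hahn, 1994; Bonhomme, Dano and Graham, 2026). We ask whether Cox's argument is right in the minimax sense, and how arbitrary the baselines must be to make it so.

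There are $n$ strata of $m$ subjects, with independent lifetimes. Subject $i$ of stratum $s$ has a nonrandom covariate $z_{si}\in[-1,1]$ and hazard $e^{\beta z_{si}}\lambda_s(t)$. Each stratum is followed until its $d$th failure, $2\le d\le m$. This is Type II censoring, and $d=m$ is complete follow-up. In each stratum we observe the failure times $t=(t_1<\dots<t_d)$ and the labels $\pi=(\pi_1,\dots,\pi_d)$ of the subjects who fail. A rank procedure uses only the labels.

For $1\le R<\infty$, let $\mathcal H_R$ be the class of positive hazards with $\sup\lambda\le R\inf\lambda$. The level of each baseline is thus free. Let $\mathcal H_\infty$ consist of all locally integrable hazards with infinite integral. Put

$$K_0=R,\qquad K_{j+1}=\max(1,\log K_j),\qquad K=K_{d-1}.$$

Theorem 1 shows that the maximin efficiency over $\mathcal H_R$ for testing $\beta=0$, relative to the log-rank test, lies between $1+cK^{-4}$ and $1+CK^{-4}$. The constants depend only on $m$. So the log-rank test is asymptotically maximin over $\mathcal H_\infty$, but over no $\mathcal H_R$. To bring the possible gain down to a small $\varepsilon$, the baselines must vary by a tower of $d-1$ exponentials with a multiple of $\varepsilon^{-1/4}$ on top. Theorem 2 gives minimax bounds for estimation at any $\beta$, and for finite samples. We claim sharpness only for testing, and we do not treat censoring at fixed or random times.

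Reductions to order-invariant rules appear in Moran, Snir and Manber (1985) and Yu and Chow (1991). The closest quantitative work is by Jakobsen (2015) and Gravin, Sun and Tang (2023). They construct random increasing sequences whose values reveal almost nothing beyond their order, and they prove tower-type lower bounds for certain games. The lifting step in Lemma 4 adapts their construction. Repeated passage to logarithms of gaps is also an idea from that literature, related to the colour reduction of Cole and Vishkin (1986). Those lower bounds do not apply here, since only certain conditional means need to be hidden. The new ingredients are a covariance inequality valid for every baseline in $\mathcal H_R$ (Lemmas 1 and 2) and a matching construction that gives the exponent four (Lemma 3).

## 2 The Lemmas

Fix a stratum and drop the index $s$. Since $\mathcal H_R$ is closed under scaling, we may write the hazard of subject $i$ as $\theta_i\lambda$, where $\theta_i=me^{\beta z_i}/\sum_l e^{\beta z_l}$. Let $\psi$ be the inverse of the cumulative hazard of $\lambda$. Write

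$$t_j=\psi(x_j),\qquad x_0=0,\qquad y_j=x_{j+1}-x_j\quad(0\le j<d).$$

Let $r_j$ be the sum of the $\theta_i$ over the subjects alive after $j$ failures. Then $(\pi,y)$ has density

$$\prod_{j=0}^{d-1}\frac{\theta_{\pi_{j+1}}}{r_j}\;\prod_{j=0}^{d-1}r_je^{-r_jy_j}.\tag{1}$$

The first product is the partial likelihood. Denote its score by $S$ and put $I(\beta)=ES^2$. Given $\pi$, the $y_j$ are independent exponentials with rates $r_j$. Since $r_0=m$, the score of (1) is

$$\ell=S-\sum_{j=1}^{d-1}\dot r_j\tilde y_j,\qquad \tilde y_j=y_j-1/r_j,\qquad \dot r_j=\partial r_j/\partial\beta.\tag{2}$$

Let $v=\sum_i(z_i-\bar z)^2/(m-1)$. The information $I(\beta)$ is the sum of the expected $\theta$-weighted variances of $z$ over the $d$ risk sets, the first of which is the whole stratum. Hence, for $|\beta|\le\beta_*$,

$$e^{-2\beta_*}\le r_j\le m,\qquad \dot r_j^2\le Cv,\qquad cv\le I(\beta)\le Cv,\qquad I(0)\le dv.\tag{3}$$

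Here $c$ and $C$ depend only on $m$ and $\beta_*$. Constants may change from line to line, and $\|\cdot\|$ is the $L^2$ norm.

We first define the statistic that extracts information from the times. Let $g(u)=\log(u+\sqrt{1+u^2})$, and set

$$G_2(t_1,t_2)=\log(t_2-t_1),\qquad G_{k+1}(t_1,\dots,t_{k+1})=g\big(G_k(t_2,\dots,t_{k+1})-G_k(t_1,\dots,t_k)\big).$$

Put $G(t)=G_d(t/t_1)$. The division by $t_1$ has no effect when $d\ge3$.

**Lemma 1** *(i) The function $(-1)^{d-i}G$ is increasing in $t_i$.*

*(ii) Given $0<t_1<\dots<t_{d+1}$, let $G^{(i)}$ be the value of $G$ when $t_i$ is deleted. Then*

$$\sum_{i=1}^{d}|G^{(i)}-G^{(i+1)}|\ge1.$$

*(iii) If $\lambda\in\mathcal H_R$, then $|G(t)|\le K+3+M$, where $M=\max_{0\le j,k<d}|\log(y_j/y_k)|$.*

PROOF: We prove (i) and (ii) for each $G_k$ by induction. For $k=2$, (i) is clear. If three points have gaps $a$ and $b$, the sum in (ii) is $\log\{(a+b)^2/ab\}\ge\log4$. Subtracting $\log t_1$ from $G_2$ preserves (i) and increases this sum, which covers $G$ when $d=2$.

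Assume both claims for $k$. When one argument increases, $G_k(t_2,\dots,t_{k+1})$ and $-G_k(t_1,\dots,t_k)$ never move in opposite directions. This gives (i) for $k+1$.

Now take $k+2$ points. Let $A_i$ be $G_k$ with $t_1$ and $t_i$ deleted, for $2\le i\le k+2$. Let $B_i$ be $G_k$ with $t_i$ and $t_{k+2}$ deleted, for $1\le i\le k+1$. Put $A_1=A_2$ and $B_{k+2}=B_{k+1}$. Then $G_{k+1}^{(i)}=g(e_i)$ for all $i$, where $e_i=A_i-B_i$.

By induction, the sequences $A$ and $B$ have total variations $V_A,V_B\ge1$. Passing from deletion $i+1$ to deletion $i$ increases a single argument. The increments of $A$ and $-B$ therefore never cancel, and $e$ has total variation $V_A+V_B$. Since $A_{k+2}=B_1$, we also have $|e_1|\le V_A$ and $|e_{k+2}|\le V_B$.

Travel through $e_1,\dots,e_{k+2}$ at unit speed. At time $u\le V_A$, the distance from the origin is at most $V_A+u$. At time $u\le V_B$ before the end, it is at most $V_B+u$. As $g'$ is even and decreases on $[0,\infty)$, the total variation of $g(e_i)$ is at least

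$$g(2V_A)-g(V_A)+g(2V_B)-g(V_B).$$

The function $g(2V)-g(V)$ is increasing, and $g(2)-g(1)>1/2$. This proves (ii).

For (iii), after division by $t_1$ every gap has a logarithm of absolute value at most $K_1+M$. Suppose $|G_k|\le K_{k-1}+3+M$ on every block of $k$ consecutive times. Since $|g(u)|\le\log(1+2|u|)$,

$$|G_{k+1}|\le\log(4K_{k-1}+13+4M)\le\log\{17K_{k-1}(1+M)\}\le K_k+3+M.\qquad\diamond$$

The next lemma shows that $G$ is always correlated with one fixed combination of the unobserved spacings. Let

$$\omega_j=(-1)^{d-1-j}j,\qquad T=\sum_{j=1}^{d-1}\omega_jy_j,\qquad \gamma=\tfrac18(m+1)^{-3/2}.$$

**Lemma 2** *If $\beta=0$ and $\lambda\in\mathcal H_R$ for some finite $R$, then*

$$\operatorname{Cov}(G,T)\ge\gamma\,(1+EG^2)^{-1/2}.$$

PROOF: Put $F(x)=G(\psi(x_1),\dots,\psi(x_d))$. This function is locally Lipschitz and square integrable, and $\partial_iF$ has the sign $(-1)^{d-i}$. Let $p$ be the density of $x$. Here $r_j=m-j$ for $j<d$. In this proof only, set $r_d=0$ and $y_d=\infty$.

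Fix $1\le j<d$, and let $\eta$ be an independent exponential variable of rate $r_j$. Let $x^{[i]}$ be $x$ with $\eta$ added to coordinates $i,\dots,d$, so that $x^{[d+1]}=x$. The vector $x^{[j+1]}$ has density $r_jy_jp$. Therefore

$$r_j\operatorname{Cov}(F,y_j)=\sum_{i=j+1}^dE\{F(x^{[i]})-F(x^{[i+1]})\}.$$

All terms are integrable, because $x^{[i]}$ has density at most $r_jy_{i-1}p$ for $j<i\le d$.

The vectors $x^{[i]}$ and $x^{[i+1]}$ differ only in coordinate $i$. Write the difference of their $F$ values as an integral of $\partial_iF$ over a displacement $a\in(0,\eta)$, and put $b=\eta-a$. At the point of integration, the spacings on the two sides of coordinate $i$ are $y_{i-1}+a$ and $y_i+b$. Taking these as new variables and using Tonelli's theorem gives

$$\operatorname{Cov}(F,y_j)=\sum_{i=j+1}^dE(w_{ij}\,\partial_iF),\qquad w_{ij}=\int_0^{y_{i-1}}\!\!\int_0^{y_i}e^{r_{i-1}a+r_ib-r_j(a+b)}\,db\,da.$$

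The positive weights $w_{ij}$ increase with $j$. Pairing consecutive terms shows that $\sum_{j=1}^{i-1}(-1)^{i-1-j}jw_{ij}\ge w_{i,i-1}$. Consequently

$$\operatorname{Cov}(F,T)\ge\sum_{i=2}^dE(w_{i,i-1}|\partial_iF|).\tag{4}$$

Let $\xi_1<\dots<\xi_{d+1}$ be the smallest $d+1$ of $m+1$ independent standard exponentials. Let $F^{(i)}$ be $F$ evaluated with $\xi_i$ deleted, and put $D_i=|F^{(i)}-F^{(i+1)}|$. Then $D_i$ is the integral of $|\partial_iF(x)|$ over $u\in(\xi_i,\xi_{i+1})$, where

$$x=(\xi_1,\dots,\xi_{i-1},u,\xi_{i+2},\dots,\xi_{d+1}).$$

With $a=u-\xi_i$ and $b=\xi_{i+1}-u$, the density of $\xi$ equals $(m+1)e^{-\xi_i}e^{-(r_{i-1}-r_i)b}p(x)$. Dropping the factor $e^{-\xi_i}$ yields $ED_i\le(m+1)E(w_{i,i-1}|\partial_iF|)$. By (4) and Lemma 1(ii),

$$(m+1)\operatorname{Cov}(F,T)\ge E\sum_{i=2}^dD_i\ge E(1-D_1)_+.\tag{5}$$

Put $F^{(1)}$ and $F^{(2)}$ in random order and call them $H$ and $H'$. Given $\xi_3,\dots,\xi_{d+1}$, they are independent and identically distributed. By Jensen's inequality,

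$$E(1-D_1)_+=\int P(H,H'\in[a,a+1])\,da\ge\int f(a)^2\,da,\qquad f(a)=P(a\le H\le a+1).$$

The function $f$ is a density with variance $\sigma^2=\operatorname{Var}H+1/12$. It puts mass at least $3/4$ on an interval of length $4\sigma$, so $\int f^2\ge1/(8\sigma)$. Deleting a random one of the $m+1$ exponentials leaves a sample of size $m$, so $EH^2\le\frac{m+1}2EF^2$. Thus $\sigma^2\le(m+1)(1+EF^2)$, and (5) gives the result. $\diamond$

We now construct the least favourable baselines. In Lemmas 3 and 4, the spacings $y_0,\dots,y_{d-1}$ are independent exponentials with rates $r_0=m$ and $r_1,\dots,r_{d-1}\in[\rho,m]$. The constants depend only on $m$ and $\rho>0$.

By (2), there is no need to hide $x_1$. For an integer $L\ge2$, put $\phi(x)=\exp(2Le^{-x/2})$. Let $Z$ be independent of $x$, with density $q(u)=\frac92L^{-9}(L-|u|)_+^8$. Define

$$V=Z+\log\{1-\phi(x_2)/\phi(x_1)\}.$$

**Lemma 3** *For $1\le j<d$, we have $\|E(\tilde y_j\mid x_1,V)\|\le CL^{-2}$.*

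PROOF: For $j\ge2$ the conditional expectation vanishes, so take $j=1$. Put $\mu=Le^{-x_1/2}$. The event $\mu<1$ is independent of $y_1$ and has probability $L^{-2m}\le L^{-4}$. It contributes at most $CL^{-4}$ to the squared norm. In the rest of the proof we condition on $x_1$, with $\mu\ge1$.

We have $V=Z-\delta$, where

$$\delta=\chi\{2\mu(1-e^{-y_1/2})\},\qquad \chi(u)=-\log(1-e^{-u}).$$

The function $\chi_1=\chi(1+\chi)^8$ is decreasing and integrable on $(0,\infty)$, so $\chi_1(u)\le C/u$. Since $2(1-e^{-y/2})\ge\min(y,1)/2$,

$$\delta(1+\delta)^8\le\chi_1(\mu y_1/2)+\chi_1(\mu/2).$$

The product of $1+|\tilde y_1|$ and the density of $y_1$ is bounded and integrable. Hence

$$E\{(1+|\tilde y_1|)\,\delta(1+\delta)^8\}\le C_1/\mu.\tag{6}$$

Write $D=L-|u|$. If $D\ge1$, then $|q(u+\delta)-q(u)|\le8q(u)\delta(1+\delta)^7/D$. For $D\ge D_0=\max(1,16C_1)$, (6) therefore gives

$$Eq(u+\delta)\ge q(u)/2,\qquad |E\{\tilde y_1q(u+\delta)\}|\le8C_1q(u)/(\mu D).$$

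The first expectation is the density of $V$ at $u$. These values of $V$ thus contribute at most

$$C\mu^{-2}\int q(u)D^{-2}\,du\le C\mu^{-2}L^{-2}=Ce^{x_1}L^{-4}$$

to the conditional squared norm. The other values of $V$ have probability at most $E(D_0+\delta)^9/L^9\le CL^{-9}$. By the Cauchy–Schwarz inequality they contribute at most $CL^{-9/2}$. Finally, average over $x_1$, using $Ee^{x_1}\le2$. $\diamond$

**Lemma 4** *For each finite $R\ge1$ there is a probability law $Q$ on $\mathcal H_R$, the same for all the rates above, with the following property. If $\lambda\sim Q$ is independent of $x$ and $t_j=\psi(x_j)$, then*

$$\|E(\tilde y_j\mid t)\|\le CK^{-2},\qquad 1\le j<d.$$

PROOF: Let $L=\lfloor K/8\rfloor$. We may assume that $L$ is large, since otherwise any $Q$ will do. We shall make $t$ nearly a randomization of $(x_1,V)$.

Put $\eta=L^{-10}$ and $h=\eta^2$. Divide $[0,L)$ into cells $[ih,(i+1)h)$, $0\le i<L^{21}$. Call $x$ *good* if $x_d<L$, all its spacings are at least $\eta$, and no $x_j$ lies in the first fraction $\eta$ of its cell. Each spacing has a decreasing density bounded by $m$, and $x_d$ has an exponential tail. So $x$ is good with probability at least $1-C\eta$. A good $x$ occupies distinct cells $i_1<\dots<i_d$.

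A *ladder of height $N$* is a sequence $(a_i)$ in $[1,N]$, indexed by the cells, with $a_i-a_{i+1}\ge1$. Distances between laws below are in total variation. We use the fact that translating a unimodal density $f$ by $u$ moves it by at most $|u|\sup f$.

*The first ladder.* Take $Y$ uniform on $[e^{7L},2e^{7L}]$, independent of $Z$, and put

$$a_i=Y+e^{3L+Z}\phi(ih).$$

The second term is at most $e^{6L}$, and $|\phi'|\ge e^{-L/2}$ on $[0,L]$. Thus $a$ is a ladder of height $N_2=3e^{7L}$.

Fix a good $x$ and numbers $\epsilon_1,\epsilon_2\in[0,1]$. Put

$$\Delta=e^{3L}\{\phi(x_1)-\phi(x_2)\},\qquad \Delta'=e^{3L}\{\phi(i_1h)-\phi(i_2h)\}.$$

The function $|\phi'|$ decreases, and its logarithm is $2L$-Lipschitz. Therefore

$$|\Delta'-\Delta|\le e^{3L}h|\phi'(i_1h)|,\qquad \Delta\ge\tfrac12e^{3L}\eta|\phi'(i_1h)|.$$

It follows that $|\Delta'/\Delta-1|\le2\eta$. Also $\Delta'\ge e^{2L}$.

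Consider the pair $(a_{i_1}-\epsilon_1,a_{i_2}-\epsilon_2)$. Given $Z$, its second coordinate is a translate of $Y$, at distance at most $e^{-L}$ from $Y$. The difference of its coordinates is $\Delta'e^Z-\epsilon_1+\epsilon_2$. The density of $\Delta'e^Z$ is unimodal and at most $Ce^{-L}$, so removing the $\epsilon_j$ costs $Ce^{-L}$. Replacing $\Delta'$ by $\Delta$ translates $Z$ and costs $C\eta$. The pair is therefore within $C\eta$ of

$$(Y+\Delta e^Z,\,Y)=(Y+e^{3L+V}\phi(x_1),\,Y),\tag{7}$$

which is a randomization of $(x_1,V)$.

*Lifting a ladder.* Given a ladder $a$ of height $N$, take independent variables $Y_l$ uniform on $[e^{La_l},2e^{La_l}]$ and $Y_*$ uniform on $[e^{L(N+1)},2e^{L(N+1)}]$. Then

$$a_i'=Y_*+\sum_{l\ge i}Y_l$$

is a ladder of height $3e^{L(N+1)}$. Note that $\sum_{l>i}Y_l\le4e^{L(a_i-1)}$ and $\sum_lY_l\le4e^{LN}$.

Fix $i_1<\dots<i_{k+1}$ and $\epsilon_j\in[0,1]$. The vector $(a'_{i_j}-\epsilon_j)_{j\le k+1}$ is determined by its last coordinate and its $k$ successive differences. Given the other $Y_l$, these are translates of $Y_*,Y_{i_1},\dots,Y_{i_k}$. Each translation is at most $5e^{-L}$ times the length of the corresponding range. So the vector is within $5(k+1)e^{-L}$ of a law that depends only on the values $a_{i_1},\dots,a_{i_k}$, and not on the indices.

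*The prior.* Lift the first ladder $d-2$ times, obtaining heights $N_2,\dots,N_d$. Call the last ladder $\bar a$. Set $\psi(0)=0$ and

$$\psi(x)=N_d+1-\bar a_i+(x-ih)\qquad\text{on }[(i+\eta)h,(i+1)h].$$

Interpolate linearly on the rest of $[0,L]$, and continue with slope one beyond $L$. All slopes lie in $[1,R_d]$, where $R_k=(N_k+1)L^{30}$. For large $L$ we have $\log R_2\le8L\le K$ and $\log R_{k+1}\le R_k$. Hence $R_d\le R$. Let $Q$ be the law of the derivative of $\psi^{-1}$.

Apply the lifting estimate $d-2$ times, and then (7). This gives a vector $t^*$, generated from $(x_1,V)$ by a fixed Markov kernel, such that the conditional laws of $t$ and $t^*$ given any good $x$ are within $C\eta$. We can thus couple $(x,t)$ and $(x,t^*)$ with the same $x$ and $P(t\ne t^*)\le C\eta$. By Lemma 3, $\|E(\tilde y_j\mid t^*)\|\le CL^{-2}$.

Let $f(t)=E(\tilde y_j\mid t)$, and let $f_L$ be $f$ clipped to $[-L,L]$. Since $L\sqrt\eta=L^{-4}$,

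$$\|f_L(t)\|^2\le E\{\tilde y_jf_L(t)\}\le E\{\tilde y_jf_L(t^*)\}+CL^{-4}\le CL^{-2}\|f_L(t)\|+CL^{-4}.$$

Hence $\|f_L(t)\|\le CL^{-2}$. Also $\|f(t)-f_L(t)\|^2\le L^{-4}E\tilde y_j^6$, which completes the proof. $\diamond$

## 3 The Theorems

We restore the index $s$ and write $\mathcal I_n(\beta)=\sum_sI_s(\beta)$. Suppose the baselines are drawn independently from priors that do not depend on $\beta$. The likelihood ratio of an observed stratum is then the conditional expectation of the likelihood ratio from (1). Its score is $\ell^*=E(\ell\mid\pi,t)$.

The difference $\ell^*-S$ has mean zero given $\pi$. For the prior $Q$ of Lemma 4, (2) and (3) therefore give

$$I_s(\beta)\le E\ell_s^{*2}\le(1+CK^{-4})I_s(\beta),\qquad|\beta|\le\beta_*.\tag{8}$$

Under $\beta=0$, the likelihood ratio from (1) is $1+\beta\ell+O(\beta^2)$ in $L^4$, uniformly in the covariates, and the remainder has mean zero. Conditioning preserves these facts. For $\beta_n=O(n^{-1/2})$, the log likelihood ratio of the whole sample is consequently

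$$\beta_n\sum_s\ell_s^*-\tfrac12\beta_n^2\sum_sE\ell_s^{*2}+o_P(1).\tag{9}$$

This holds even if the priors vary with $s$ and $n$. In particular it holds for fixed baselines in $\mathcal H_R$, where $\ell^*=\ell$.

At $\beta=0$, the sum $\sum_sS_s$ is the stratified log-rank statistic. We add one term per stratum. Define

$$W=\sum_{j=1}^{d-1}\omega_j(z_{\pi_j}-z_{\pi_{j+1}}),\qquad \hat\kappa^2=1+\frac{\sum_sv_sG_s^2}{\sum_sv_s},\qquad U=\sum_s\Big(S_s+\frac{\gamma}{2d^3\hat\kappa^3}W_sG_s\Big).\tag{10}$$

Under $\beta=0$, the label vectors are independent, uniform, and independent of the times. Our test rejects when $U$ exceeds its conditional $1-\alpha$ quantile given the times. It has level $\alpha$ for every $n$ and all baselines.

Fix $0<\alpha<1$ and $\tau>0$, and put $\beta_n=\tau/\sqrt{\mathcal I_n(0)}$. The maximin power is

$$\Pi_n(R)=\sup_\varphi\ \inf_{\lambda_1,\dots,\lambda_n\in\mathcal H_R}E_{\beta_n,\lambda}\,\varphi.$$

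The supremum is over all tests of $\beta=0$ that have level $\alpha$ throughout $\mathcal H_R$. Let $\Phi$ be the standard normal distribution function and $u_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1** *Fix $2\le d\le m$ and suppose $\liminf\mathcal I_n(0)/n>0$. There are constants $c,C>0$, depending only on $m$, such that for every $1\le R<\infty$,*

$$\Phi\big(\tau\sqrt{1+cK^{-4}}-u_\alpha\big)\le\liminf_n\Pi_n(R)\le\limsup_n\Pi_n(R)\le\Phi\big(\tau\sqrt{1+CK^{-4}}-u_\alpha\big).$$

*The test based on (10), which depends on neither $R$ nor $\tau$, achieves the lower bound. Moreover $\Pi_n(\infty)\to\Phi(\tau-u_\alpha)$, the limiting power of the log-rank test.*

PROOF: For the upper bound, draw the baselines from $Q$, constructed with $\rho=1$. A test in the supremum has level $\alpha$ under this mixture. Its minimum power is at most its power under the mixture.

By (8), every subsequence has a further subsequence on which $\sum_sE\ell_s^{*2}/\mathcal I_n(0)\to a^2\in[1,1+CK^{-4}]$. By (9), the log likelihood ratio then converges under the null to $N(-\tau^2a^2/2,\tau^2a^2)$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\tau a-u_\alpha)$.

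For the lower bound, take any triangular array of baselines in $\mathcal H_R$. Expectations below are under $\beta=0$. Let $\kappa^2=E\hat\kappa^2$. By Lemma 1(iii), the fourth moments of the $G_s$ are bounded and

$$1\le\kappa\le K+4+\|M\|\le CK.$$

Thus $\hat\kappa-\kappa\to0$ in probability. Since $EW_sG_s=0$,

$$U=\sum_sU_s+o_P(\sqrt n),\qquad U_s=S_s+\varepsilon W_sG_s,\qquad\varepsilon=\frac{\gamma}{2d^3\kappa^3}.$$

In a single stratum, (2) becomes $\ell-S=\sum_j\zeta_j\tilde y_j$, where $\zeta_j=\sum_{l\le j}(z_{\pi_l}-\bar z)$. Sampling without replacement gives $\operatorname{Cov}(z_{\pi_k},z_{\pi_l})=v(1\{k=l\}-1/m)$. It follows that

$$EW\zeta_j=v\omega_j,\qquad EW^2\le v\sum_{l=1}^d(2l-1)^2\le2d^3v.$$

The labels are independent of the times, so Lemma 2 yields

$$E\{WG(\ell-S)\}=v\operatorname{Cov}(G,T)\ge\gamma v(1+EG^2)^{-1/2}.$$

By Jensen's inequality, the sum of the right side over the strata is at least $\gamma\kappa^{-1}\sum_sv_s$.

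Put $\mu_n=\sum_sEU_s\ell_s/\mathcal I_n(0)$ and $\sigma_n^2=\sum_sEU_s^2/\mathcal I_n(0)$. Using $ES\ell=ES^2$ and $\mathcal I_n(0)\le d\sum_sv_s$, we obtain

$$2\mu_n-\sigma_n^2\ge1+\frac{\sum_sv_s}{\mathcal I_n(0)}\Big(\frac{2\varepsilon\gamma}{\kappa}-2d^3\varepsilon^2\kappa^2\Big)\ge1+\frac{\gamma^2}{2d^4\kappa^4}.\tag{11}$$

In particular $\mu_n\ge1/2$. The Cauchy–Schwarz inequality then keeps $\sigma_n$ away from zero, and both sequences are bounded.

Given the times, $U$ is a sum of independent centred terms. Its conditional variance is $\{\sigma_n^2+o_P(1)\}\mathcal I_n(0)$, and the conditional absolute third moments sum to $O_P(n)$. By Lyapunov's theorem, the critical value is $\{u_\alpha\sigma_n+o_P(1)\}\sqrt{\mathcal I_n(0)}$.

Along subsequences, $U/\sqrt{\mathcal I_n(0)}$ and (9) are jointly asymptotically normal, with covariance $\lim\tau\mu_n$. Le Cam's third lemma (van der Vaart, 1998, Chapter 6) says that the alternative shifts the mean of the first variable by this covariance. The power is therefore $\Phi(\tau\mu_n/\sigma_n-u_\alpha)+o(1)$. Since $\mu_n^2/\sigma_n^2\ge2\mu_n-\sigma_n^2$, (11) proves the lower bound. It is uniform because the array was arbitrary.

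The same argument with $\varepsilon=0$ gives the limit $\Phi(\tau-u_\alpha)$ for the log-rank test, whose power does not depend on the baselines. Finally, $\Pi_n(\infty)\le\Pi_n(R)$ for every $R$. Letting $R\to\infty$ proves the last assertion. $\diamond$

The gain in (11) is explicit: it equals $1/\{128\,d^4(m+1)^3\kappa^4\}$. The constant is small and we have not optimized it. The dependence on $R$, however, is extremely weak. With five failures per stratum, $K=1$ for every $R\le10^{1000000}$.

The prior $Q$ also gives bounds away from $\beta=0$.

**Theorem 2** *Fix $2\le d\le m$ and $\beta_*>0$. There is a constant $C$, depending only on $m$ and $\beta_*$, for which (a) and (b) hold for all $n$ and all finite $R\ge1$.*

*(a) Let the loss be a function of $\beta$ and the decision, with values in $[0,1]$. For every decision rule there is a randomized rank rule whose risk, at each $|\beta|\le\beta_*$, exceeds the maximum risk of the given rule over $\mathcal H_R$ by at most $C\sqrt n\,K^{-2}$. Hence, over $|\beta|\le\beta_*$ and $\mathcal H_\infty$, restriction to rank rules does not change the minimax risk.*

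*(b) If $J=[\beta_0-\delta,\beta_0+\delta]\subset[-\beta_*,\beta_*]$ with $\delta>0$, then every estimator satisfies*

$$\sup_{\beta\in J,\ \lambda_s\in\mathcal H_R}E(\hat\beta-\beta)^2\ge\Big\{(1+CK^{-4})\sup_J\mathcal I_n+10\delta^{-2}\Big\}^{-1}.$$

*(c) If $|\beta_0|<\beta_*$ and $\mathcal I_n(\beta_0)/n\to I_0>0$, then every sequence of estimators satisfies*

$$\lim_{\tau\to\infty}\liminf_n\ \sup_{|\beta-\beta_0|\le\tau/\sqrt n,\ \lambda_s\in\mathcal H_\infty}nE(\hat\beta-\beta)^2\ge1/I_0.$$

*Equality holds for the maximizer of the partial likelihood over $[-\beta_*,\beta_*]$.*

PROOF: Use $Q$ with $\rho=e^{-2\beta_*}$, and let $\nu_r$ be the law of $t$ when the rate vector is $r$. The score of $\nu_r$ for $r_j$ is $-E(\tilde y_j\mid t)$. Integrate the derivative of the square root of the density along a segment of rate vectors. Lemma 4 shows that any two of these laws are within $CK^{-2}$ in Hellinger distance.

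Squared Hellinger distance is subadditive over products. Given the labels, the times of all strata are therefore within $C\sqrt nK^{-2}$ in total variation of $n$ independent draws from one fixed $\nu_r$. Let the rank rule make those draws and apply the given rule to them and the observed labels. Its risk is within $C\sqrt nK^{-2}$ of the $Q$-averaged risk of the given rule. This proves (a), whose last sentence follows on letting $R\to\infty$.

For (b), give $\beta$ the squared cosine density on $J$, whose Fisher information is less than $10\delta^{-2}$. The mixture densities are absolutely continuous in $\beta$ and have centred scores. The van Trees inequality (Gill and Levit, 1995) then bounds the Bayes risk below by the reciprocal of the prior information plus the average information in the data. Now apply (8).

The functions $I_s$ are uniformly Lipschitz. Put $\delta=\tau/\sqrt n$ in (b), and let $n$, $\tau$ and $R$ tend to infinity in that order. This gives the inequality in (c).

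The law of the maximizer $\tilde\beta$ does not depend on the baselines. For large $n$, the log partial likelihood has second derivative at most $-cn$ and third derivative $O(n)$ on $[-\beta_*,\beta_*]$. Thus $|\tilde\beta-\beta|\le C|\sum_sS_s|/n$, so $\sqrt n(\tilde\beta-\beta)$ has bounded fourth moments. Taylor expansion and the central limit theorem give the limit $N(0,1/I_0)$ along any sequence $\beta\to\beta_0$. The second moments converge as well, which proves equality. $\diamond$

We leave open whether the order $K^{-4}$ in (b) can be improved for estimation.
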